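\documentclass[11pt]{article}

\usepackage[a4paper,margin=28mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,array,tabularx}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pstar}{\mathbb{P}^{*}}
\newcommand{\Estar}{\mathbb{E}^{*}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bhat}{\widehat{\bm{\beta}}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
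\newcommand{\bzero}{\bm{0}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Bootstrap Validity for Sketched Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of a sketched ridge-regression solution can be estimated by
resampling the compressed rows. Narahara, Kawashima, and Kanamori proved that
this bootstrap has the correct Gaussian limit, is uniformly consistent, and
gives error bounds with asymptotically exact coverage. We give a short,
self-contained proof of all three statements under the same assumptions, for
both the refitted and the linearized bootstrap. Every fit is compared with the
full-data solution, so no estimated influence vectors appear. The two Gaussian
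limits then come from a single scalar sum: its mean gives the limit of the
estimator, and its vanishing variance gives the limit of the bootstrap. One
second-moment identity yields the remaining conclusions. The proof quotes no
central limit theorem and needs neither a sample covariance matrix nor
convergence of quantiles. It also shows that the fourth-moment assumption can
be weakened to second-moment and Lindeberg conditions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A sketch-and-solve algorithm replaces the rows of a large regression problem
by a small number of random linear combinations and fits the model to these.
Its output differs from the full-data solution by a random amount that the
user cannot observe. \citet{lopes2018} proposed to estimate this amount, for
least squares, by applying the bootstrap to the compressed rows.

\citet{narahara2026} justified the same procedure for ridge regression with
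i.i.d.\ isotropic sketch rows. Their main result has three parts: Gaussian
limits for the estimator and the bootstrap (their Theorem~1), uniform
consistency (Corollary~1), and asymptotically exact coverage (Theorem~2). The
proof runs through five appendices. Much of it is spent showing that the
estimated influence vectors satisfy the hypotheses of a central limit theorem
conditionally on the sketch. This suggests three questions:
\begin{enumerate}[label=\textbf{Q\arabic*.}]
\item Can the estimator and both kinds of bootstrap replicate be linearized in
one step?
\item Can the bootstrap limit be read off from the calculation that gives the
limit of the estimator?
\item Can coverage be proved without studying the bootstrap quantile?
\end{enumerate}

The answer to each is yes. The algorithms and the three main statements are
due to the authors just cited, and the individual tools are classical; they
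are credited in Section~\ref{sec:related}. Our contribution is the proof,
which has the following steps.
\begin{enumerate}
\item \textbf{One linearization.}
We write every weighted normal equation around the deterministic full-data
solution. All fits then become weighted sums of the same i.i.d.\ vectors; see
Proposition~\ref{prop:linear}.

\item \textbf{One scalar for both Gaussian limits.}
The characteristic functions of the sketch sum and of the bootstrap sum have
exact expressions in one complex random variable $R$. The same third moment
controls the mean and the variance of $R$, and nothing else has to be checked;
see Proposition~\ref{prop:joint}.

\item \textbf{One identity for all conclusions.}
Conditional convergence, consistency of the distribution functions, and
coverage correspond to three choices of test function in
Lemma~\ref{lem:average}.
\end{enumerate}
No result of \citet{narahara2026} is used.

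\section{Related work}
\label{sec:related}

\subsection{Proofs of bootstrap validity}

The only earlier proof of the ridge theorem that we know is the original one,
which we compare with ours in Section~\ref{sec:discussion}. Several general
methods could also be adapted. The textbook method applies the
Lindeberg--Feller theorem conditionally and then uses a delta method for the
bootstrap \citep[Chapter~23]{vaart1998}. Here it would have to accommodate a
row distribution that changes with $n$. The least-squares analysis of
\citet{lopes2018} also passes through limit theorems for the sketched moments,
and it assumes a rate of convergence for the full-data moments. The coupling
method of \citet{bickel1981} and \citet{freedman1981} would need a law of large
numbers in Wasserstein distance for a triangular array. Finally, one could
quote a bootstrap theorem for linear statistics of arrays, such as that of
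\citet{mammen1992}, but the main probabilistic work would then lie in the
citation. In our proof that work is the variance bound in \eqref{eq:R}.

\subsection{Sources of the techniques}

Deriving regression asymptotics from an exact form of the normal equations is
standard \citep{freedman1981,kuchibhotla2018}. The first identity in
\eqref{eq:exact} for the unweighted fit, and an equivalent form of the second,
also occur in \citet{narahara2026}, where they are the starting points of
resolvent expansions. Sums of $e^{\ii x}-1-\ii x$ are the usual device in the
theory of infinitely divisible limits. \citet{athreya1987} studied the
conditional characteristic function in this way to show that the bootstrap can
fail when the variance is infinite.

Using two replicates to turn an unconditional limit into a conditional one is
an idea of \citet{hoeffding1952}. \citet{bucher2019} develop it for general
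resampling schemes, including Monte Carlo approximation and coverage.
Lemma~\ref{lem:average} is this argument with a test function that may also
depend on the original statistic. The link between coverage and a uniformly
distributed bootstrap $p$-value is well known \citep{beran1987}, and the grid
argument for Corollary~\ref{cor:uniform} is P\'olya's. We prove each of these
steps in full.

\subsection{Scope of the proof}

As in the original theorem, the number of coefficients is fixed and the sketch
rows are i.i.d. We do not revisit the explicit covariance formula, the
order-statistic correction, or the Bonferroni rule of \citet{narahara2026}.
The main theorem does not depend on them.

\section{Problem formulation and bootstrap error estimation}
\label{sec:formulation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius
norm of a matrix, $\dto$ for convergence in distribution, and $\ii$ for the
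imaginary unit. The symbols $\Pp$, $\E$, $\pto$, $o_p$, and $O_p$ refer to the
joint law of the sketch and the bootstrap weights, while $\Pstar$ and $\Estar$
are conditional on the sketch. The index $n$ is omitted from most random
quantities.

\subsection{Ridge objective and independent-row sketches}

The data $X_n\in\R^{n\times d}$ and $\by_n\in\R^n$ are nonrandom. For
$\lambda_n>0$, the criterion
$n^{-1}\norm{X_n\bbeta-\by_n}^2+\lambda_n\norm{\bbeta}^2$ is minimized by
$\bbeta_n:=A_n\bg_n$, where
\[
  H_n:=\frac1nX_n^\top X_n,\qquad
  \bg_n:=\frac1nX_n^\top\by_n,\qquad
  A_n:=(H_n+\lambda_nI_d)^{-1}.
\]
A sketch of size $m$ consists of i.i.d.\ vectors $\bs_1,\ldots,\bs_m\in\R^n$
with $\E\bs_1\bs_1^\top=I_n$. It produces the compressed rows
\[
  \bz_j:=n^{-1/2}X_n^\top\bs_j,\qquad u_j:=n^{-1/2}\by_n^\top\bs_j,
\]
which satisfy $\E\bz_j\bz_j^\top=H_n$ and $\E\bz_ju_j=\bg_n$.

\subsection{Refitted and linearized bootstrap}

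Let $\bw_0:=(1,\ldots,1)\in\R^m$. Let $\bw_1,\bw_2,\ldots$ be i.i.d.\
$\operatorname{Multinomial}(m;1/m,\ldots,1/m)$ vectors, independent of the
sketch. For $b\geq0$, put
\[
  \widehat H_b:=\frac1m\sum_{j=1}^m w_{b,j}\bz_j\bz_j^\top,\qquad
  \widehat\bg_b:=\frac1m\sum_{j=1}^m w_{b,j}\bz_ju_j,\qquad
  \bhat_b:=(\widehat H_b+\lambda_nI_d)^{-1}\widehat\bg_b.
\]
The inverse exists because $\lambda_n>0$. Thus $\bhat_0$ is the sketched
estimator and $\bhat_1,\bhat_2,\ldots$ are its bootstrap refits. The linearized
bootstrap replaces $\bhat_b-\bhat_0$ by
\begin{equation}
  \widetilde\Delta_b:=(\widehat H_0+\lambda_nI_d)^{-1}
  \bigl\{(\widehat\bg_b-\widehat\bg_0)
  -(\widehat H_b-\widehat H_0)\bhat_0\bigr\}.
  \label{eq:linearized}
\end{equation}
Define the scaled error $\bT_0:=\sqrt m(\bhat_0-\bbeta_n)$ and, for $b\geq1$,
the scaled replicates
\begin{equation}
  \bT_b:=
  \begin{cases}
    \sqrt m(\bhat_b-\bhat_0)&\text{for the refitted bootstrap},\\
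    \sqrt m\,\widetilde\Delta_b&\text{for the linearized bootstrap}.
  \end{cases}
  \label{eq:T}
\end{equation}
Every result below holds for each of the two methods.

\subsection{Error distributions and the reported bound}

The true, conditional, and empirical distribution functions are
\[
  F_n(t):=\Pp\{\norm{\bT_0}\leq t\},\quad
  \widehat F_n(t):=\Pstar\{\norm{\bT_1}\leq t\},\quad
  \widehat F_{n,B}(t):=\frac1B\sum_{b=1}^B\one\{\norm{\bT_b}\leq t\}.
\]
For $\alpha\in(0,1)$, the error bound computed from $B$ replicates is
\[
  \epsilon_{n,B}(\alpha)
  :=m^{-1/2}\inf\{t\geq0:\widehat F_{n,B}(t)\geq1-\alpha\}.
\]
The two choices in \eqref{eq:T} give the bounds that \citet{narahara2026}
denote by $\widehat\epsilon_{n,m,B}(\alpha)$ and
$\widetilde\epsilon_{n,m,B}(\alpha)$.

\section{Asymptotic theory}
\label{sec:theory}

Limits are taken as $n\to\infty$, with $d$ fixed and $m=m_n\to\infty$ at any
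rate. The influence vector of row $j$ is
\begin{equation}
\begin{aligned}
  \bpsi_j&:=A_n\{\bz_ju_j-(\bz_j\bz_j^\top+\lambda_nI_d)\bbeta_n\}\\
  &\phantom{:}=A_n\{(\bz_ju_j-\bg_n)-(\bz_j\bz_j^\top-H_n)\bbeta_n\},
\end{aligned}
\label{eq:psi}
\end{equation}
where we used $(H_n+\lambda_nI_d)\bbeta_n=\bg_n$. For each $n$, these vectors
are i.i.d.\ and centered. The following assumptions are those of
\citet{narahara2026}.

\begin{assumption}[Full-data limits]
\label{ass:data}
The sequences $\lambda_n$, $H_n$, and $\bg_n$ converge, and the smallest
eigenvalue of $H_n+\lambda_nI_d$ is bounded away from zero for large $n$. The
limit of $\lambda_n$ may be zero.
\end{assumption}

\begin{assumption}[Row moments]
\label{ass:rows}
We have
$\sup_n\E[\norm{\bz_1\bz_1^\top-H_n}^4+\norm{\bz_1u_1-\bg_n}^4]<\infty$, and
$\Omega_n:=\E\bpsi_1\bpsi_1^\top$ converges to a matrix $\Omega$.
\end{assumption}

\begin{assumption}[Nondegeneracy]
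\label{ass:rank}
The matrix $\Omega$ is nonzero.
\end{assumption}

Under Assumption~\ref{ass:data}, $A_n$ and $\bbeta_n$ are bounded. Hence
Assumption~\ref{ass:rows} and \eqref{eq:psi} give
\begin{equation}
  \E\norm{A_n(\bz_1\bz_1^\top-H_n)}^2=O(1),\qquad
  \E\norm{\bpsi_1}^3=O(1).
  \label{eq:moments}
\end{equation}

The proofs quote three general facts about random vectors
\citep[Theorems~2.13, 2.7, and~2.3]{vaart1998}.
\begin{description}[itemsep=1pt]
\item[L\'evy's continuity theorem.] If the characteristic function of
$\bm Y_n$ converges pointwise to that of $\bm Y$, then $\bm Y_n\dto\bm Y$.
\item[Slutsky's lemma.] If $\bm Y_n\dto\bm Y$, then
$\bm Y_n+o_p(1)\dto\bm Y$.
\item[Continuous mapping.] If $\bm Y_n\dto\bm Y$ and a Borel map $f$ is almost
surely continuous at $\bm Y$, then $f(\bm Y_n)\dto f(\bm Y)$. For bounded $f$,
the expectations converge as well.
\end{description}

\subsection{Linearization and the joint Gaussian limit}

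For $b\geq0$, let $\bV_b:=m^{-1/2}\sum_{j=1}^m w_{b,j}\bpsi_j$. Let
$\bZ_0,\bZ_1,\ldots$ be independent $N(\bzero,\Omega)$ vectors.

\begin{proposition}[Common linear representation]
\label{prop:linear}
Under Assumptions~\ref{ass:data} and~\ref{ass:rows}, $\bT_0=\bV_0+o_p(1)$ and
$\bT_b=\bV_b-\bV_0+o_p(1)$ for each fixed $b\geq1$.
\end{proposition}
Appendix~\ref{app:linear} contains the proof.

\begin{proposition}[Joint Gaussian limit]
\label{prop:joint}
Under Assumptions~\ref{ass:data} and~\ref{ass:rows}, for each fixed $B$,
\[
  (\bT_0,\bT_1,\ldots,\bT_B)\dto(\bZ_0,\bZ_1,\ldots,\bZ_B).
\]
\end{proposition}
Appendix~\ref{app:joint} contains the proof. The main results need only $B=2$,
through the next lemma.

\begin{lemma}[Averages over replicates]
\label{lem:average}
Let $f:\R^d\times\R^d\to\R$ be bounded, Borel, and almost surely continuous at
$(\bZ_0,\bZ_1)$, with $\E f(\bx,\bZ_1)=0$ for every $\bx$. Under
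Assumptions~\ref{ass:data} and~\ref{ass:rows}, for any sequence
$B_n\to\infty$,
\[
  \Estar f(\bT_0,\bT_1)\pto0,\qquad
  \frac1{B_n}\sum_{b=1}^{B_n}f(\bT_0,\bT_b)\pto0.
\]
\end{lemma}
Appendix~\ref{app:average} contains the proof.

\subsection{Bootstrap consistency and coverage}

The next three results are numbered as in \citet{narahara2026}.

\begin{theorem}[Gaussian limits]
\label{thm:gaussian}
Under Assumptions~\ref{ass:data} and~\ref{ass:rows},
$\bT_0\dto N(\bzero,\Omega)$. Moreover, $\bT_1\dto N(\bzero,\Omega)$
conditionally in probability; that is, $\Estar h(\bT_1)\pto\E h(\bZ_1)$ for
every bounded continuous $h:\R^d\to\R$.
\end{theorem}

\begin{corollary}[Uniform consistency]
\label{cor:uniform}
Under Assumptions~\ref{ass:data}--\ref{ass:rank}, for any sequence
$B_n\to\infty$,
\[
  \sup_{t\in\R}|F_n(t)-\widehat F_n(t)|\pto0,\qquad
  \sup_{t\in\R}|F_n(t)-\widehat F_{n,B_n}(t)|\pto0.
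\]
\end{corollary}

\begin{theorem}[Asymptotically exact coverage]
\label{thm:coverage}
Under Assumptions~\ref{ass:data}--\ref{ass:rank}, for any sequence
$B_n\to\infty$ and any $\alpha\in(0,1)$, both the refitted and the linearized
bound satisfy
\[
  \Pp\bigl\{\norm{\bhat_0-\bbeta_n}\leq\epsilon_{n,B_n}(\alpha)\bigr\}
  \longrightarrow1-\alpha.
\]
\end{theorem}
All three are proved in Appendix~\ref{app:main}.

\subsection{Two by-products}

\begin{remark}[Weaker hypotheses]
\label{rem:lindeberg}
Assumptions~\ref{ass:data} and~\ref{ass:rows} can be replaced throughout by
$\Omega_n\to\Omega$ together with
\[
  \E\norm{A_n(\bz_1\bz_1^\top-H_n)}^2=o(m),\qquad
  L_n(\eta):=\E\bigl[\norm{\bpsi_1}^2
  \one\{\norm{\bpsi_1}>\eta\sqrt m\}\bigr]\to0
\]
for every $\eta>0$. Appendix~\ref{app:linear} is unchanged. In
Appendix~\ref{app:joint}, both left-hand sides in \eqref{eq:taylor} are also
at most $4x^2$. We may therefore replace $\delta_n$ in \eqref{eq:R} by
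\[
  m\,\E\min\{|x_1|^3,4x_1^2\}
  \leq\eta\norm{\bt}^3\operatorname{tr}\Omega_n+4\norm{\bt}^2L_n(\eta).
\]
Letting $n\to\infty$ and then $\eta\downarrow0$ shows that the left-hand side
tends to zero. No other step uses moments. In particular, $\lambda_n$, $H_n$,
and $\bg_n$ need not converge.
\end{remark}

\begin{remark}[A fixed number of replicates]
\label{rem:fixed}
Under Assumption~\ref{ass:rank}, the variables $\norm{\bZ_b}$ are i.i.d.\ and
have no atoms (Appendix~\ref{app:main}), so their ranks are uniform. For fixed
$1\leq k\leq B$, Proposition~\ref{prop:joint} and continuous mapping show that
the $k$th smallest of $B$ bootstrap errors covers $\norm{\bhat_0-\bbeta_n}$
with probability tending to $k/(B+1)$. This behavior is known for the
bootstrap in general \citep{hall1986,paul2026}. With $B+1\geq K/\alpha$ and
$k=\lceil(B+1)(1-\alpha/K)\rceil$, it supplies the marginal coverage that
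Theorem~3 of \citet{narahara2026} assumes for selection among $K$ sketch
sizes.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Table~\ref{tab:comparison} lists the steps of the two proofs. Three choices
account for the difference.

First, the bootstrap fit is centered at $\bbeta_n$. The algorithm must center
at $\bhat_0$ because $\bbeta_n$ is unknown, but the analysis is free to use
$\bbeta_n$ and subtract afterwards. The summands then remain i.i.d., and no
plug-in error has to be controlled.

Second, the resampled terms are not centered at their sample mean. The
centering is applied only after the characteristic function has been raised to
the $m$th power, when it is a factor of modulus one. Consequently $R$ is a sum
of independent terms, and a bound on its variance replaces both covariance
consistency and the conditional Lindeberg condition.

Third, remainders are discarded under the joint law, and conditional weak
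convergence is recovered only at the end. No conditional version of a limit
theorem is needed.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs. Letters refer to the appendices of
\citet{narahara2026}.}
\label{tab:comparison}
\small
\begin{tabularx}{\linewidth}{>{\raggedright\arraybackslash}p{0.16\linewidth}
>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.29\linewidth}}
\toprule
Task & Original proof & Present proof\\
\midrule
Linearization
& Two resolvent expansions, with eigenvalue and remainder bounds under the
sketch law and the conditional law (C, D)
& The identities \eqref{eq:exact} and the second moments \eqref{eq:second}\\
\addlinespace
Gaussian limits
& Lindeberg--Feller theorem twice; approximation error, sample covariance, and
fourth moments of the estimated influence vectors; subsequences; conditional
Slutsky theorem (E)
& Mean and variance of $R$; L\'evy's theorem and Slutsky's lemma\\
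\addlinespace
Consistency
& Conditional continuous mapping; P\'olya's argument;
Dvoretzky--Kiefer--Wolfowitz inequality (F)
& Lemma~\ref{lem:average}; P\'olya's argument\\
\addlinespace
Coverage
& Uniform consistency; strict monotonicity of the limit; quantile convergence;
two-sided bounds, repeated for the linearized method (G)
& Lemma~\ref{lem:average} applied to the rank of the true error\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}

The validity of the bootstrap for sketched ridge regression follows from the
normal equations, a Taylor bound for $e^{\ii x}$, and three second-moment
calculations. The argument treats refitting and linearization together, allows
a singular limiting covariance, and places no restriction on the relative
growth of $n$, $m_n$, and $B_n$.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:linear}: linearization}
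\label{app:linear}

\begin{proof}
Fix $b\geq0$ and put $M_b:=A_n(\widehat H_b+\lambda_nI_d)$. The weights sum to
$m$, so \eqref{eq:psi} gives
$\bV_b=\sqrt m\,A_n\{\widehat\bg_b-(\widehat H_b+\lambda_nI_d)\bbeta_n\}$.
Substituting the normal equations
$\widehat\bg_b=(\widehat H_b+\lambda_nI_d)\bhat_b$ here and in
\eqref{eq:linearized} yields
\begin{equation}
  \sqrt m(\bhat_b-\bbeta_n)=M_b^{-1}\bV_b,\qquad
  \widetilde\Delta_b=M_0^{-1}M_b(\bhat_b-\bhat_0).
  \label{eq:exact}
\end{equation}
Both $\bV_b$ and $M_b-I_d=m^{-1}\sum_jw_{b,j}A_n(\bz_j\bz_j^\top-H_n)$ are
weighted sums of centered i.i.d.\ terms that are independent of the weights.
Cross terms in their squared norms therefore have mean zero. Since
$\E w_{b,j}^2\leq2$, \eqref{eq:moments} gives
\begin{equation}
  \E\norm{\bV_b}^2\leq2\operatorname{tr}\Omega_n=O(1),\qquad
  \E\norm{M_b-I_d}^2\leq\frac2m\E\norm{A_n(\bz_1\bz_1^\top-H_n)}^2\to0.
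  \label{eq:second}
\end{equation}
Thus $\bV_b=O_p(1)$, and both $M_b$ and $M_b^{-1}$ tend to $I_d$ in
probability. By the first identity in \eqref{eq:exact},
$\sqrt m(\bhat_b-\bbeta_n)=\bV_b+o_p(1)$. The case $b=0$ is the claim for
$\bT_0$, and subtracting it gives the claim for the refitted $\bT_b$. By the
second identity, the linearized $\bT_b$ is the refitted one multiplied by
$I_d+o_p(1)$, so it has the same representation.
\end{proof}

\section{Proof of Proposition~\ref{prop:joint}: joint Gaussian limit}
\label{app:joint}

\begin{proof}
Let $r(x):=e^{\ii x}-1-\ii x$ for real $x$. Then
\begin{equation}
  |r(x)+x^2/2|\leq|x|^3,\qquad |r(x)|^2\leq|x|^3.
  \label{eq:taylor}
\end{equation}
The first bound is Taylor's, and the second is the product of
$|r(x)|\leq x^2/2$ and $|r(x)|\leq2|x|$. Fix $\bt\in\R^d$ and put
\[
  x_j:=m^{-1/2}\bt^\top\bpsi_j,\qquad
  R:=\sum_{j=1}^m r(x_j),\qquad
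  \delta_n:=m\,\E|x_1|^3.
\]
The $x_j$ are i.i.d.\ with $m\,\E x_1^2=\bt^\top\Omega_n\bt$, so
\eqref{eq:taylor} gives
\begin{equation}
  \bigl|\E R+\tfrac12\bt^\top\Omega_n\bt\bigr|\leq\delta_n,\qquad
  \E|R-\E R|^2\leq m\,\E|r(x_1)|^2\leq\delta_n.
  \label{eq:R}
\end{equation}
By \eqref{eq:moments}, $\delta_n=O(m^{-1/2})$. Hence
$\E R\to-\frac12\bt^\top\Omega\bt$ and $R\pto-\frac12\bt^\top\Omega\bt$.

By the definition of $R$,
\[
  \frac1m\sum_{j=1}^m e^{\ii x_j}=1+\frac{\ii\bt^\top\bV_0+R}{m},
  \qquad\text{and so}\qquad
  \E e^{\ii x_1}=1+\frac{\E R}{m}.
\]
Now $\bt^\top\bV_0$ is the sum of the $x_j$. Given the sketch, $\bt^\top\bV_1$
is distributed as a sum of $m$ independent uniform draws from the list
$x_1,\ldots,x_m$. Recall that $(1+\zeta/m)^m\to e^\zeta$ uniformly on bounded
subsets of $\mathbb C$, and that $\bV_0=O_p(1)$ by \eqref{eq:second}. Therefore
\begin{align*}
  \E e^{\ii\bt^\top\bV_0}
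  &=\Bigl(1+\frac{\E R}{m}\Bigr)^m
  \longrightarrow\phi(\bt):=e^{-\bt^\top\Omega\bt/2},\\
  \Estar e^{\ii\bt^\top\bV_1}
  &=\Bigl(1+\frac{\ii\bt^\top\bV_0+R}{m}\Bigr)^m
  =e^{\ii\bt^\top\bV_0+R}+o_p(1).
\end{align*}
Multiply the second line by $e^{-\ii\bt^\top\bV_0}$, which depends only on the
sketch and has modulus one:
\[
  \widehat\phi_n(\bt):=\Estar e^{\ii\bt^\top(\bV_1-\bV_0)}
  =e^R+o_p(1)\pto\phi(\bt).
\]

The replicates are conditionally i.i.d., so the characteristic function of
$(\bV_0,\bV_1-\bV_0,\ldots,\bV_B-\bV_0)$ at $(\bt_0,\ldots,\bt_B)$ is
\[
  \E\Bigl[e^{\ii\bt_0^\top\bV_0}\prod_{b=1}^B\widehat\phi_n(\bt_b)\Bigr]
  =\E\bigl[e^{\ii\bt_0^\top\bV_0}\bigr]\prod_{b=1}^B\phi(\bt_b)+o(1)
  \longrightarrow\prod_{b=0}^B\phi(\bt_b),
\]
by bounded convergence. L\'evy's theorem, Proposition~\ref{prop:linear}, and
Slutsky's lemma finish the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:average}: averages over replicates}
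\label{app:average}

\begin{proof}
Write $f_b:=f(\bT_0,\bT_b)$. Given the sketch, $\bT_0$ is constant and
$f_1,f_2,\ldots$ are i.i.d. By Proposition~\ref{prop:joint} and continuous
mapping,
\[
  c_n:=\E\bigl[(\Estar f_1)^2\bigr]=\E[f_1f_2]
  \longrightarrow\E[f(\bZ_0,\bZ_1)f(\bZ_0,\bZ_2)]=0,
\]
where the last equality follows by conditioning on $\bZ_0$. This proves the
first claim. The second follows from
\[
  \E\Bigl[\Bigl(\frac1{B_n}\sum_{b=1}^{B_n}f_b\Bigr)^2\Bigr]
  =\frac{\E f_1^2}{B_n}+\Bigl(1-\frac1{B_n}\Bigr)c_n\longrightarrow0.
  \qedhere
\]
\end{proof}

\section{Proofs of the main results: three test functions}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
The limit of $\bT_0$ is part of Proposition~\ref{prop:joint}. For the
conditional limit, apply Lemma~\ref{lem:average} to
$f(\bx,\by)=h(\by)-\E h(\bZ_1)$.
\end{proof}

Let $G(t):=\Pp\{\norm{\bZ_0}\leq t\}$. Under Assumption~\ref{ass:rank},
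$\bZ_0$ has a density on the range of $\Omega$, a subspace of dimension at
least one. Spheres in this subspace have Lebesgue measure zero, so $G$ is
continuous.

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Fix $t$. Theorem~\ref{thm:gaussian} gives $F_n(t)\to G(t)$.
Lemma~\ref{lem:average} with $f(\bx,\by)=\one\{\norm{\by}\leq t\}-G(t)$ gives
$\widehat F_n(t)\pto G(t)$ and $\widehat F_{n,B_n}(t)\pto G(t)$. For an
integer $J\geq2$, choose $t_1,\ldots,t_{J-1}$ with $G(t_k)=k/J$. By
monotonicity, every distribution function $F$ satisfies
\[
  \sup_t|F(t)-G(t)|\leq\max_{1\leq k<J}|F(t_k)-G(t_k)|+1/J.
\]
Since $J$ is arbitrary, all three convergences are uniform in $t$, and the
corollary follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Put $U_n:=B_n^{-1}\sum_{b=1}^{B_n}\one\{\norm{\bT_b}<\norm{\bT_0}\}$ and
$k:=\lceil B_n(1-\alpha)\rceil$. The number
$\sqrt m\,\epsilon_{n,B_n}(\alpha)$ is the $k$th smallest of
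$\norm{\bT_1},\ldots,\norm{\bT_{B_n}}$. It is at least $\norm{\bT_0}$ exactly
when fewer than $k$ of these values lie strictly below $\norm{\bT_0}$. As
$B_nU_n$ is an integer, the coverage event equals $\{U_n<1-\alpha\}$, even in
the presence of ties.

Take $f(\bx,\by)=\one\{\norm{\by}<\norm{\bx}\}-G(\norm{\bx})$. Continuity of
$G$ implies that $\E f(\bx,\bZ_1)=0$, that $f$ is continuous where
$\norm{\bx}\neq\norm{\by}$, and that $\norm{\bZ_0}\neq\norm{\bZ_1}$ almost
surely. Lemma~\ref{lem:average} therefore gives
\[
  U_n=G(\norm{\bT_0})+o_p(1)\dto G(\norm{\bZ_0}).
\]
The limit is uniform on $(0,1)$, again because $G$ is continuous. Hence
$\Pp\{U_n<1-\alpha\}\to1-\alpha$.
\end{proof}

\end{document}
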